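\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EE}{\mathcal E}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Odd and Even Windows in Anderson Acceleration:\\ Worst-Case Convergence Factors for Symmetric Positive Definite Systems in the Small-Mixing Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson acceleration with a sliding window of size $m$, AA($m$), is a standard way to speed up slow fixed-point iterations, but its convergence factor for a given matrix has proved hard to compute. We compute it to leading order for iteration matrices $M=I-\eps H$, where $H$ is any symmetric positive definite matrix of order $n\ge m+1$ and the mixing parameter $\eps$ tends to zero. Let $h_1\le h_2$ be the two smallest eigenvalues of $H$. The worst-case root-linear convergence factor, taken over all initial windows $\{x_0,\dots,x_m\}$, is
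\[
1-\eps\Big(1+\cos\frac{\pi}{m+2}\Big)\,h+o(\eps),
\]
where $h=h_1$ for even $m$ and $h=h_2E/K$ for odd $m$. Here $K$ and $E$ are the complete elliptic integrals with parameter $1-h_1/h_2$. In this worst-case sense only odd windows profit from a spectral gap, and AA(1) can outperform any given even window by an arbitrarily large factor. The mechanism is geometric: for odd $m$, the residual directions of slowly converging runs approach geodesics of an ellipsoid. The upper bounds also hold for the usual start from a single initial guess; the runs that show sharpness use general initial windows.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the asymptotic speed of the iteration
\begin{equation}\label{eq:AA}
x_{k+1}=q(x_k)+\sum_{i=1}^m\beta_i^{(k)}\big(q(x_k)-q(x_{k-i})\big),\qquad k=m,m+1,\dots,
\end{equation}
for finding a fixed point $x^*=q(x^*)\in\mathbb R^n$. With residuals $r_k=x_k-q(x_k)$ and the $2$-norm $\|\cdot\|$, the coefficients minimize
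\[
\Big\|r_k+\sum_{i=1}^m\beta_i^{(k)}(r_k-r_{k-i})\Big\|.
\]
This is \emph{Anderson acceleration} \cite{And} with window size $m\ge1$, written AA($m$). We treat the linear case $q(x)=Mx+b$ and study the worst-case root-linear convergence factor
\begin{equation}\label{eq:rho}
\rho_m(M)=\sup_{x_0,\dots,x_m}\ \limsup_{k\to\infty}\|x_k-x^*\|^{1/k}.
\end{equation}
The supremum runs over all initial windows, as in the version of AA($m$) with general initial guess in \cite{DHK}. The usual start builds $x_1,\dots,x_m$ from $x_0$ with a growing window. It produces particular initial windows, so $\rho_m(M)$ bounds its convergence factor too.

De Sterck, He and Krzysik \cite{DHK} posed the problem of computing how much AA($m$) improves on the spectral radius $\rho(M)$, and noted that it was open even for $2\times2$ matrices. They also reported quasi-periodic residual histories for AA(1) on a symmetric example. We answer the first question, for the factor \eqref{eq:rho}, when $M$ is symmetric and close to the identity. The answer comes from a description of the quasi-periodic motion.

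\subsection{AA($m$) convergence}

With an unlimited window, AA is essentially equivalent to GMRES on linear problems \cite{WN}. For finite windows, Toth and Kelley \cite{TK} proved that the factor is at most $\|M\|$, and Evans et al.\ \cite{EPRX} expressed the improvement in one step through the gain of the least-squares problem. The dependence of the factor on the initial guess was examined in \cite{DH,DHK}.

Garner, Lerman and Zhang \cite{GLZ} proved a strict asymptotic improvement for symmetric contractions, apart from one exceptional case with $m=1$. Their explicit bound depends on the extreme eigenvalues and not on $m$. Lerman and Zhang \cite{LZ} characterized the contractions for which AA($m$) beats $\|M\|$ from every starting point, and gave examples where the improvement is only $O(1-\|M\|)$. Exact factors are known for \emph{restarted} AA(1) on symmetric $2\times2$ matrices and on skew-symmetric matrices \cite{KDS}. Differential equation models of AA as a momentum method are proposed in \cite{CJV}. We are not aware of a published formula, exact or asymptotic, for the factor of windowed AA($m$) on a given symmetric matrix of arbitrary order.

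\subsection{AA($m$) with a small mixing parameter}

Let $H$ be symmetric positive definite, with eigenvalues $h_1\le h_2\le\dots\le h_n$. Solving $Hx=f$ by Anderson's method with mixing parameter $\eps$ is the same as applying \eqref{eq:AA} to the gradient step $q(x)=x-\eps(Hx-f)$. Then $M=I-\eps H$, and $\rho(M)=1-\eps h_1$ for small $\eps$. Put
\begin{equation}\label{eq:const}
\kappa_m=1+\cos\frac{\pi}{m+2},\qquad
\EE(h_1,h_2)=\frac{\int_0^{\pi/2}(h_1\cos^2\vartheta+h_2\sin^2\vartheta)^{1/2}\,d\vartheta}{\int_0^{\pi/2}(h_1\cos^2\vartheta+h_2\sin^2\vartheta)^{-1/2}\,d\vartheta}.
\end{equation}
Thus $\EE=h_2E/K$, where the complete elliptic integrals have parameter $1-h_1/h_2$. The function $\EE$ is homogeneous of degree one and increasing in both arguments, and $\EE(h,h)=h$.

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $n\ge m+1$. Let $M_\eps=I-\eps H_\eps$, where the symmetric $n\times n$ matrices $H_\eps$ converge to a positive definite matrix $H$ as $\eps\downarrow0$. Then
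\[
\rho_m(M_\eps)=
\begin{cases}
1-\eps\,\kappa_m\,h_1+o(\eps)&\text{if $m$ is even},\\
1-\eps\,\kappa_m\,\EE(h_1,h_2)+o(\eps)&\text{if $m$ is odd}.
\end{cases}
\]
\end{theorem}

For $n\le m$ every run terminates (Proposition~\ref{prop:orth}), so all dimensions are covered. To leading order, an even window reduces the worst-case iteration count by a factor less than two, whatever the spectrum. An odd window reduces it by the factor $\kappa_m\EE(1,h_2/h_1)$, which is unbounded as $h_2/h_1\to\infty$. The eigenvalues $h_3,\dots,h_n$ play no role.

Part of the result needs only a few eigenvalues of $M$ to be close to one. It then applies to discretized differential equations with fixed damping.

\begin{theorem}\label{thm:wide}
Let $M_\eps$ be symmetric matrices, of any orders at least $m+1$, with eigenvalues $1>\lambda_1\ge\lambda_2\ge\dots>0$. Suppose that $(1-\lambda_i)/\eps\to h_i\in(0,\infty)$ for $1\le i\le m+1$. If $m$ is even, then $(1-\rho_m(M_\eps))/\eps\to\kappa_mh_1$. If $m$ is odd, every limit point of this ratio lies in $[\kappa_mh_1,\ \kappa_m\EE(h_1,h_2)]$.
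\end{theorem}

Section~\ref{sec:orth} derives orthogonality relations and a bound that is valid for all $m$. Section~\ref{sec:flow} shows that slow runs with odd $m$ follow Jacobi's geodesic flow on an ellipsoid. Section~\ref{sec:factor} proves both theorems, using an inequality for geodesics from Appendix~\ref{app}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{AA($m$) for symmetric iteration matrices}\label{sec:orth}

From now on $M$ is symmetric with spectrum in $(0,1)$. We write $A=I-M$, $\ip xy=x^TMy$ and $\|x\|_M^2=\ip xx$. We also fix
\[
p=m+2,\qquad \theta=\pi/p,\qquad s_j=\sin j\theta,\qquad c_*=\frac1{2\cos\theta}.
\]
Let $u_k=M^{-1}r_k$. Since $q$ is affine, \eqref{eq:AA} takes the following form \cite{DHK,GLZ}:
\begin{equation}\label{eq:proj}
u_{k+1}\ \text{is the point of least norm in the affine hull of}\ Mu_{k-m},\dots,Mu_k\qquad(k\ge m).
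\end{equation}
The vectors $u_0,\dots,u_m$ are arbitrary, and $\|u_k\|$ has the same root-linear factor as $\|x_k-x^*\|$. We call $(u_k)$ a \emph{run}. It \emph{terminates} if some $u_k$ with $k>m$ vanishes, in which case all later ones vanish too. Define
\[
\nu_k=\|u_k\|^2,\quad a_k=u_k^TAu_k,\quad d_k=u_{k-1}-u_k,\quad D_k=\|d_k\|_M^2,\quad V_k=\spn\{d_{k-m+1},\dots,d_k\}.
\]

The orthogonality relation of \cite{DHK} says that $M^{-1}r_{k+1}$ is orthogonal to the stored residual differences. For symmetric $M$ it makes the Gram matrix of $m+1$ consecutive differences tridiagonal.

\begin{proposition}\label{prop:orth}
For $k\ge m+1$,
\begin{align}
&\ip{u_k}{u_j}=\nu_k\quad(k-m-1\le j<k),\label{eq:uu}\\
&\ip{u_k}{d_k}=a_k,\qquad \ip{u_k}{d_j}=0\quad(k-m\le j<k),\label{eq:ud}\\
&\ip{d_{k+1}}{d_k}=a_k,\qquad \ip{d_{k+1}}{d_j}=0\quad(k-m<j<k),\label{eq:dd}\\
&\nu_{k-1}-\nu_k=D_k+a_{k-1}+a_k,\label{eq:energy}\\
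&d_{k+1}\in Au_k+MV_k.\label{eq:next}
\end{align}
If $u_{2m+1}\ne0$, then the run does not terminate, and $u_k,\dots,u_{k+m}$ are linearly independent for every $k\ge m+1$.
\end{proposition}

\begin{proof}
By \eqref{eq:proj}, $u_k^T(Mu_j-u_k)=0$ for the stated $j$, which is \eqref{eq:uu}. Together with $\ip{u_j}{u_j}=\nu_j-a_j$, this gives \eqref{eq:ud}--\eqref{eq:energy} by subtraction. Relation \eqref{eq:next} restates $u_{k+1}\in Mu_k+MV_k$.

Let $k\ge m+1$ and $u_{k+m}\neq0$, so that $a_k,\dots,a_{k+m}>0$. Take a vanishing linear combination of $d_{k+1},\dots,d_{k+m},u_{k+m}$ and pair it successively with $d_k,\dots,d_{k+m-1}$. By \eqref{eq:ud} and \eqref{eq:dd} its coefficients vanish one after another. Hence $u_k,\dots,u_{k+m}$ are independent, so $u_{k+m+1}\ne0$ by \eqref{eq:proj}. Induction completes the proof.
\end{proof}

Terminating runs have factor zero, so we consider only nonterminating runs below.

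\begin{proposition}\label{prop:univ}
With $h=1-\rho(M)$,
\[
\rho_m(M)^2\le1-\frac{2\kappa_mh}{1+2(m+1)\kappa_mh}.
\]
\end{proposition}

\begin{proof}
For $k\ge m$, \eqref{eq:dd} gives
\begin{equation}\label{eq:sine}
0\le\Big\|\sum_{j=1}^{m+1}(-1)^js_jd_{k+j}\Big\|_M^2=\sum_{j=1}^{m+1}s_j^2D_{k+j}-2\sum_{j=1}^ms_js_{j+1}a_{k+j}.
\end{equation}
Since $s_{j-1}+s_{j+1}=2s_j\cos\theta$, we have $\sum s_js_{j+1}=\cos\theta\sum s_j^2$. Also $a_j\ge h\nu_j$, and $\nu_j$ decreases for $j\ge m$. So \eqref{eq:energy} yields
\[
\sum_{j=1}^{m+1}s_j^2(\nu_{k+j-1}-\nu_{k+j})\ge2\kappa_mh\,\nu_{k+m+1}\sum_{j=1}^{m+1}s_j^2 .
\]
Summing over $k\ge l$ gives $\nu_l\ge2\kappa_mh\sum_{k>l+m}\nu_k$. The tails $\Sigma_l=\sum_{k\ge l}\nu_k$ therefore satisfy
\[
\Sigma_l\le\Big(m+1+\frac1{2\kappa_mh}\Big)(\Sigma_l-\Sigma_{l+1}),
\]
so they decay geometrically with the stated ratio.
\end{proof}

\section{AA($m$) as a geodesic flow}\label{sec:flow}

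In this section $M=I-\eps H_\eps$ with $H_\eps\to H$ as in Theorem~\ref{thm:main}. We use the scaled variables
\[
\hat u_k=\frac{u_k}{\|u_k\|},\quad R_k=\hat u_k^TH_\eps\hat u_k,\quad e_k=\frac{d_k}{\|d_k\|_M},\quad \ell_k=\frac{\|d_k\|_M}{\sqrt\eps\,\|u_k\|},\quad c_k=\ip{e_k}{e_{k+1}}.
\]
Relations \eqref{eq:energy} and \eqref{eq:dd} become
\begin{equation}\label{eq:scaled}
\frac{\nu_{k-1}}{\nu_k}=\frac{1+\eps R_k+\eps\ell_k^2}{1-\eps R_{k-1}},\qquad c_k\ell_k\ell_{k+1}=R_k\Big(\frac{\nu_k}{\nu_{k+1}}\Big)^{1/2}.
\end{equation}
A step with large $\ell_k$ makes good progress, so the worst case is governed by stretches on which $\ell_k$ is bounded. We first describe the limiting shape of the directions $e_k$ on such a stretch.

\subsection{Napier cycles}

The following configurations are classical in the geometry of orthoschemes; see \cite{IH}. We prove the facts that we need.

\begin{definition}
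A \emph{Napier cycle} is a sequence $(e_j)$ of unit vectors in an $m$-dimensional Euclidean space such that $c_j=e_j^Te_{j+1}>0$ and $e_i^Te_j=0$ for $2\le|i-j|\le m$. It is \emph{regular} if all $c_j=c_*$.
\end{definition}

\begin{lemma}\label{lem:napier}
\begin{itemize}
\item[(a)] In a Napier cycle, any $m$ consecutive vectors are independent, and $e_{j+p}=(-1)^{m+1}e_j$.
\item[(b)] Regular cycles exist, and the eigenvalues of $\sum_{j=1}^pe_je_j^T$ are the same for all of them. If $m$ is even, these eigenvalues are less than $1+2c_*$. If $m$ is odd, the largest is $1+2c_*$; it is simple, with eigenvector $e_1+\dots+e_p$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Independence follows by pairing a relation among $e_j,\dots,e_{j+m-1}$ successively with $e_{j+m},\dots,e_{j+1}$. Both $e_j$ and $e_{j+p}$ are orthogonal to the $m-1$ vectors $e_{j+2},\dots,e_{j+m}$, so $e_{j+p}=\pm e_j$.

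The Gram matrix of $(-1)^ie_{j+i}$, $0\le i\le m$, is singular and positive semidefinite. It has the form $I-C$ with $C$ nonnegative and irreducible. By the Perron--Frobenius theorem, $\sum_{i=0}^m(-1)^iy_ie_{j+i}=0$ with all $y_i>0$. Pairing with $e_{j+m+1}$ shows that $e_j^Te_{j+m+1}$ has sign $(-1)^{m+1}$. Since $e_{j+p}^Te_{j+m+1}>0$, the sign is as claimed.

(b) Let $Z$ be the $p\times p$ cyclic shift whose corner entry is $(-1)^{m+1}$. By (a), regular cycles correspond to vectors $e_1,\dots,e_p$ with Gram matrix $I+c_*(Z+Z^T)$. This matrix has eigenvalues
\[
1-\frac{\cos(2l+1)\theta}{\cos\theta},\qquad 0\le l<p.
\]
They are nonnegative and exactly two vanish, so such vectors exist in dimension $m$. The matrix $\sum e_je_j^T$ has the same nonzero eigenvalues. The value $1+2c_*$ occurs only when $2l+1=p$, and the corresponding eigenvector of the Gram matrix is $(1,\dots,1)^T$.
\end{proof}

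\subsection{Slow runs}

We call a run \emph{$L$-slow at $k$} if $k\ge2m+1$ and $\ell_{k-m},\dots,\ell_k\le L$.

\begin{proposition}\label{prop:local}
Fix $L$ and $N$, and let $\eps$ be small. Suppose that a run is $L$-slow at $k$. Let $P$ be the $M$-orthogonal projector onto $V_k$, and let $w_k=(I-P)H_\eps\hat u_k$. Then $P\hat u_k=O(\sqrt\eps)$. For $k-m<j\le k+N$, the numbers $\ell_j$, $1/\ell_j$ and $1/c_j$ are $O(1)$, and
\begin{align}
\hat u_j-\hat u_{j-1}&=-\sqrt\eps\,\ell_je_j+O(\eps),\label{eq:step}\\
(I-P)e_j&=\sqrt\eps\,t_jw_k+O(\eps)\quad\text{with scalars }t_j=O(1),\label{eq:normal}\\
Pe_{j+p}&=(-1)^{m+1}Pe_j+O(\eps),\qquad c_{j+p}=c_j+O(\eps).\label{eq:period}
\end{align}
Any $m$ consecutive $e_j$ in this range are uniformly linearly independent. All constants depend only on $m$, $H$, $L$ and $N$.
\end{proposition}

\begin{proof}
By \eqref{eq:scaled} and $c_j\le1$, the numbers $c_{k-m},\dots,c_{k-1}$ and $\ell_{k-m},\dots,\ell_k$ are bounded away from zero. The matrix $(\ip{e_{i-1}}{e_j})_{k-m<i,j\le k}$ is triangular, with diagonal entries $c_{i-1}$ and all entries at most one in modulus. Hence $e_{k-m+1},\dots,e_k$ is a uniformly well-conditioned basis of $V_k$.

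By \eqref{eq:ud} and \eqref{eq:dd}, both $u_k$ and $d_{k+1}$ have $M$-inner products
\[
0,\ \dots,\ 0,\ \sqrt\eps\,\|u_k\|R_k/\ell_k
\]
with this basis. So $P\hat u_k=O(\sqrt\eps)$. Moreover, writing $d_{k+1}=\eps H_\eps u_k+Mx$ with $x\in V_k$, we get $\|x\|=O(\sqrt\eps)\|u_k\|$. Thus $\ell_{k+1}=O(1)$, and the run is slow at $k+1$ with a larger constant. Repeating this argument proves the bounds for any fixed number of steps, and \eqref{eq:step} follows from \eqref{eq:scaled}.

For $j\ge k$ the argument also gives
\[
e_{j+1}=\frac{\sqrt\eps}{\ell_{j+1}}H_\eps\hat u_k+\sum_{i=j-m+1}^jy_{ji}e_i+O(\eps),\qquad y_{ji}=O(1).
\]
Applying $I-P$ proves \eqref{eq:normal} by induction. It follows that
\begin{equation}\label{eq:gramP}
\ip{Pe_i}{Pe_j}=\ip{e_i}{e_j}+O(\eps).
\end{equation}
So $Pe_j$ and $Pe_{j+p}$ lie in the $m$-dimensional space $V_k$ and, up to $O(\eps)$, are unit vectors orthogonal to the uniformly independent vectors $Pe_{j+2},\dots,Pe_{j+m}$. Hence $Pe_{j+p}=\pm Pe_j+O(\eps)$. Every limit of $(e_{k+i})_{i>-m}$ as $\eps\to0$ is a Napier cycle, so Lemma~\ref{lem:napier} and compactness determine the sign. The statement about $c_{j+p}$ follows from \eqref{eq:gramP}.
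\end{proof}

Parity enters through the sign in \eqref{eq:period}. For even $m$ the step directions reverse after $p$ steps, and $\hat u_k$ can stay in one place. For odd $m$ they repeat, and $\hat u_k$ is forced to travel.

\subsection{The limiting flow for odd window sizes}

For a subspace $W$ of dimension at least two, let $H_W$ be the compression of $H$ to $W$. Consider a curve $u(t)$ on the unit sphere of $W$, with nonzero velocity and unit tangent $T=u'/\|u'\|$. We call it a \emph{geodesic} if
\begin{equation}\label{eq:geo}
T'=-\frac{\|u'\|}{R}\big(H_Wu-(T^TH_Wu)\,T\big),\qquad R=u^TH_Wu.
\end{equation}
To justify the name, note that $y=H_W^{-1/2}u$ lies on the ellipsoid $y^TH_Wy=1$. By \eqref{eq:geo}, $y''$ is a combination of $y'$ and the normal $H_Wy$. So $y$ is a geodesic of this ellipsoid, up to parametrization.

\begin{theorem}\label{thm:flow}
Let $m$ be odd and fix $L$. For a sequence $\eps\to0$, take runs that are $L$-slow at indices $k_\eps$, and put $k_\eps(t)=k_\eps+\lfloor t/\sqrt\eps\rfloor$. Along a subsequence there are a subspace $W$ of dimension $n-m+1$, constants $\omega\in\mathbb R$, $\sigma\ge p^{-1/2}$ and $\Lambda\ge2\cos\theta$, and a geodesic $u$ in $W$ with speed $\|u'\|=\sigma\sqrt{R+\omega^2}$, such that
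\begin{equation}\label{eq:cost}
\hat u_{k_\eps(t)}\to u(t),\qquad
\frac1{\sqrt\eps}\log\frac{\|u_{k_\eps}\|}{\|u_{k_\eps(t)}\|}\to\int_0^t\Big[\Big(1+\frac\Lambda2\Big)R+\Lambda\omega^2\Big]dt'
\end{equation}
locally uniformly in $t\ge0$.
\end{theorem}

\begin{proof}
\emph{Step 1: one block of $2p$ steps.} Let the run be slow at $k$. Since $p$ is odd, there is a unique positive $p$-periodic sequence $(\xi_j)$ with $c_j\xi_j\xi_{j+1}=1$ for $k<j\le k+p$. Its logarithms are linear functions of the $\log c_j$. Define
\[
\mu_j=\frac{\ell_j}{\xi_j},\qquad \omega=\frac{\mu_{k+2}-\mu_{k+1}}2,\qquad S=\frac1p\sum_{j=k+1}^{k+p}\xi_je_j,\qquad \Lambda=\frac1p\sum_{j=k+1}^{k+p}\xi_j^2 .
\]
We use Proposition~\ref{prop:local} with $N=4p$. It gives $e_{j+p}=e_j+O(\sqrt\eps)$ and, with \eqref{eq:scaled}, $\mu_j\mu_{j+1}=R_j+O(\eps)$. By \eqref{eq:step},
\[
\mu_{j+1}-\mu_{j-1}=\frac{R_j-R_{j-1}}{\mu_j}+O(\eps)=-2\sqrt\eps\,\xi_je_j^TH_\eps\hat u_k+O(\eps).
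\]
Sum this over $j=i+1,i+3,\dots,i+2p-1$. These indices cover all residues modulo $p$, so
\[
\mu_{i+2p}-\mu_i=-2p\sqrt\eps\,S^TH_\eps\hat u_k+O(\eps)\qquad(i=k+1,\ k+2).
\]
The main term does not depend on $i$. With \eqref{eq:period}, this shows that $\omega$, the $c_j$ and the $\xi_j$ change by only $O(\eps)$ when $k$ is replaced by $k+2p$.

Within the block we have
\begin{equation}\label{eq:ell}
\ell_j=\xi_j\Big(\sqrt{R_k+\omega^2}+(-1)^{j-k}\omega\Big)+O(\sqrt\eps).
\end{equation}
Among $2p$ consecutive indices, each residue modulo $p$ occurs once with each parity. So \eqref{eq:step} and \eqref{eq:scaled} give
\begin{align}
\delta u:=\hat u_{k+2p}-\hat u_k&=-2p\sqrt\eps\,\sqrt{R_k+\omega^2}\;S+O(\eps),\label{eq:du}\\
\log\frac{\|u_k\|}{\|u_{k+2p}\|}&=2p\,\eps\Big[\Big(1+\frac\Lambda2\Big)R_k+\Lambda\omega^2\Big]+O(\eps^{3/2}).\label{eq:dlog}
\end{align}
For $k<j\le k+p$, the same summation gives $\hat u_{j+2p+1}-\hat u_{j+1}=\delta u+O(\eps)$.

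By \eqref{eq:normal} and \eqref{eq:period}, $e_{j+2p}-e_j=\sqrt\eps\,\tilde t_jw_k+O(\eps)$ with $\tilde t_j=O(1)$. Since $\ip{w_k}{\hat u_k}=R_k+O(\sqrt\eps)$, relation \eqref{eq:ud} gives
\[
0=\ip{e_{j+2p}}{\hat u_{j+2p+1}}-\ip{e_j}{\hat u_{j+1}}=\sqrt\eps\,\tilde t_jR_k+e_j^T\delta u+O(\eps).
\]
Therefore
\begin{equation}\label{eq:de}
e_{j+2p}-e_j=-\frac{e_j^T\delta u}{R_k}\,w_k+O(\eps).
\end{equation}

\emph{Step 2: the run stays slow.} At $k=k_\eps$, the numbers $|\omega|$ and $|\log c_j|$ are at most some $C_0$ that is independent of $\eps$. Choose $L'\ge L$ so that the main term of \eqref{eq:ell} is at most $L'-1$ whenever these numbers are at most $C_0+1$. As long as that bound holds and $\eps$ is small, a run that is $L'$-slow at $k$ is also $L'$-slow at $k+2p$. Each such block changes $\omega$ and the $\log c_j$ by $O(\eps)$, with a constant determined by $L'$. By induction, for fixed $t$ and small $\eps$, Step~1 applies with uniform constants to all blocks up to $k_\eps(t)$, and the total change is $O(\sqrt\eps)$.

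\emph{Step 3: the limit.} Interpolate $(\hat u_k,e_{k+1},\dots,e_{k+p})$ linearly between block starts, as a function of $t=\sqrt\eps(k-k_\eps)$. By \eqref{eq:du} and \eqref{eq:de} the interpolants are uniformly Lipschitz on bounded intervals. By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly, and we may assume that $\omega$ and the $c_j$ converge to constants. For each $t$ the limits $e_j(t)$ form a Napier cycle. It spans a space $V(t)\perp u(t)$, and its Gram matrix does not depend on $t$. Summing \eqref{eq:du} and \eqref{eq:de} over blocks and passing to the limit, we obtain
\begin{equation}\label{eq:ode}
u'=-\sqrt{R+\omega^2}\;S,\qquad e_j'=-\frac{e_j^Tu'}{R}\,w,
\end{equation}
where $w$ is the component of $Hu$ orthogonal to $V$. Summing \eqref{eq:dlog} gives \eqref{eq:cost}.

Consecutive vectors $\xi_je_j$ have inner product one. Applying the expansion \eqref{eq:sine} to them and averaging over shifts gives $\Lambda\ge2\cos\theta\ge1$. All inner products among the $e_j$ are nonnegative, so the constant $\sigma=\|S\|$ satisfies $\sigma^2\ge\Lambda/p\ge1/p$.

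Take a combination of the $e_j(t)$ with constant coefficients that is orthogonal to $S$ at $t=0$. It stays orthogonal to $S$, because the Gram matrix is constant. By \eqref{eq:ode} it is therefore a constant vector. Hence the $(m-1)$-dimensional space $V\cap S^\perp$ does not depend on $t$. Let $W$ be its orthogonal complement. Then $u$ and $T=-S/\sigma$ lie in $W$, and $w=H_Wu-(T^TH_Wu)T$. Now \eqref{eq:ode} gives \eqref{eq:geo}.
\end{proof}

\section{Worst-case convergence factors}\label{sec:factor}

\subsection{The upper bound for odd window sizes}

By \eqref{eq:cost}, the speed of convergence is controlled by the average of $R$ along a geodesic. The next result says that this average is smallest on the closed geodesic in the plane of the first two eigenvectors.

\begin{proposition}\label{prop:geo}
Let $H$ be symmetric of order $N\ge2$, with spectrum in $[h_-,h_+]$, where $0<h_-<h_+$. Let $h_1\le h_2$ be its two smallest eigenvalues. Parametrize a geodesic in $\mathbb R^N$ by $\tau$ so that $\|du/d\tau\|^2=R$. Then, for all $\tau_*\ge0$,
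\[
\int_0^{\tau_*}\big(R-\EE(h_1,h_2)\big)\,d\tau\ge-C,
\]
where $C$ depends only on $N$, $h_-$ and $h_+$. If $N=2$, the integral is also at most $C$.
\end{proposition}

The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:upper}
Under the assumptions of Theorem~\ref{thm:main}, if $m$ is odd, then $\rho_m(M_\eps)\le1-\eps\kappa_m\EE(h_1,h_2)+o(\eps)$.
\end{proposition}

\begin{proof}
Write $\EE=\EE(h_1,h_2)$, and consider any limit in Theorem~\ref{thm:flow}. By Cauchy interlacing, the two smallest eigenvalues of $H_W$ are at least $h_1$ and $h_2$. The two time variables are related by $dt=\phi(R)\,d\tau$, where
\[
\phi(R)=\sigma^{-1}(1+\omega^2/R)^{-1/2}
\]
is nondecreasing and at most $\sqrt p$. Thus $(R-\EE)\phi(R)\ge(R-\EE)\phi(\EE)$. Proposition~\ref{prop:geo} and the monotonicity of $\EE$ now give $\int_0^t(R-\EE)\,dt'\ge-C\sqrt p$. Since $1+\Lambda/2\ge\kappa_m$, the integral in \eqref{eq:cost} is at least $\kappa_m(\EE t-C\sqrt p)$.

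Fix $L$ with $L^2>4(m+1)\kappa_m\EE$. Given $\delta>0$, choose $t>\kappa_mC\sqrt p/\delta$, and let $N=\lfloor t/\sqrt\eps\rfloor$. For all small $\eps$, every run that is $L$-slow at an index $k'$ satisfies
\begin{equation}\label{eq:long}
\log\frac{\|u_{k'}\|}{\|u_{k'+N}\|}\ge\eps\,(N+m+1)(\kappa_m\EE-2\delta).
\end{equation}
Indeed, a sequence of counterexamples would contradict Theorem~\ref{thm:flow} and the preceding bound.

Now take any run and any $k\ge m$. If the run is $L$-slow at $k'=k+m+1$, then \eqref{eq:long} bounds the progress over the $N+m+1$ steps after $k$. Otherwise one of $\ell_{k+1},\dots,\ell_{k+m+1}$ exceeds $L$, and \eqref{eq:scaled} gives
\[
\log\frac{\|u_k\|}{\|u_{k+m+1}\|}\ge\tfrac12\log(1+\eps L^2)\ge\eps(m+1)\kappa_m\EE .
\]
So the run splits into blocks of bounded length, on each of which $\log\|u_k\|$ falls by at least $\eps(\kappa_m\EE-2\delta)$ per step on average. Since $\delta$ is arbitrary, the claim follows.
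\end{proof}

\subsection{A conserved quantity in dimension $m+1$}

To show sharpness we need runs that are slow forever, while Theorem~\ref{thm:flow} controls only $O(\eps^{-1/2})$ steps. An exact invariant closes this gap.

\begin{proposition}\label{prop:inv}
Let $n=m+1$ and $J_k=\det(u_k,\dots,u_{k+m})$. On a nonterminating run,
\[
\Psi_k=\frac{J_k^2\,\prod_{j=k}^{k+m+1}\|d_j\|^2}{\nu_{k+m+1}\,\prod_{j=k}^{k+m}a_j^2}
\]
does not depend on $k\ge m+1$.
\end{proposition}

\begin{proof}
Let $l=k+m+1$ and $f=u_{l+1}/\nu_{l+1}-u_l/\nu_l$. Define $y\ne0$ by $\ip yx=\det(x,u_{k+1},\dots,u_{k+m})$. By \eqref{eq:uu} and \eqref{eq:ud}, both $d_k$ and $f$ are $M$-orthogonal to $u_{k+1},\dots,u_{k+m}$, so both are multiples of $y$. From $\ip{d_k}{u_k}=a_k$ and $\ip f{u_l}=a_l/\nu_l$ we get
\[
y=\frac{J_k}{a_k}\,d_k=\pm\frac{J_{k+1}\nu_l}{a_l}\,f .
\]
Take Euclidean norms and use $\|f\|^2=\|d_{l+1}\|^2/(\nu_l\nu_{l+1})$. The result is $\Psi_{k+1}=\Psi_k$.
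\end{proof}

To express $\Psi$ in the scaled variables, let $G_{i,j}$ be the $M$-Gram determinant of $e_i,\dots,e_j$, with $G_{i,i-1}=1$, and let
\[
\eta_j=\frac{a_j^2}{D_j(\nu_j-a_j)}=\frac{\eps R_j^2}{\ell_j^2(1-\eps R_j)} .
\]

\begin{proposition}\label{prop:factor}
Let $n=m+1$ and $k\ge m+1$, and count all indices from $k$. Then
\begin{equation}\label{eq:factor}
\Psi\det M=F(c_1,\dots,c_{m-1})\;
\frac{\prod_{j=0}^{m+1}\|e_j\|^2}{(1-\eps R_{m+1})\,(1-\eta_{m+1})\,\big(1-\eta_mG_{0,m-1}/G_{1,m}\big)},
\end{equation}
where each factor in the denominator lies in $(0,1]$ and
\[
F=\frac{G_{1,m-1}\,G_{2,m}}{G_{1,m}\,c_1^2\cdots c_{m-1}^2}.
\]
For $m=1$ we have $F=1$. For $m\ge2$, regard $F$ as a function on the set of positive $(c_1,\dots,c_{m-1})$ whose tridiagonal Gram matrix is positive definite. Then $F$ has compact sublevel sets, and its unique minimizer is $(c_*,\dots,c_*)$.
\end{proposition}

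\begin{proof}
By \eqref{eq:ud}, $V_{j-1}$ is the $M$-orthogonal complement of $u_j$. So the squared $M$-distance from $u_m$ to $V_m$ is $\nu_{m+1}/(1-\eps R_{m+1})$, and
\[
J_0^2\det M=G_{1,m}\,D_1\cdots D_m\,\frac{\nu_{m+1}}{1-\eps R_{m+1}} .
\]
Since $a_j^2=c_j^2D_jD_{j+1}$ and $\|d_j\|^2=D_j\|e_j\|^2$, it follows that
\[
\Psi\det M=\frac{G_{1,m}\prod_{j=0}^{m+1}\|e_j\|^2}{(1-\eps R_{m+1})\,c_0^2\cdots c_m^2}.
\]
The squared $M$-distance from $e_j$ to $V_{j-1}$ is $\eta_j$. Expanding two tridiagonal determinants, we find
\[
\eta_{m+1}G_{1,m}=G_{1,m+1}=G_{1,m}-c_m^2G_{1,m-1},\qquad
\eta_mG_{0,m-1}=G_{0,m}=G_{1,m}-c_0^2G_{2,m}.
\]
Eliminating the positive numbers $c_0^2$ and $c_m^2$ gives \eqref{eq:factor} and the claim about its denominator.

Let $m\ge2$. Put $g_j=1-G_{1,j+1}/G_{1,j}$ for $0\le j<m$, so that $g_0=0$ and $c_j^2=(1-g_{j-1})g_j$. This identifies the domain of $F$ with the set of $(g_1,\dots,g_{m-1})\in(0,1)^{m-1}$. Write $g_j=\pi_j/(\pi_{j-1}+\pi_j)$ with $\pi_0=1$ and $\pi_j>0$. The $LDL^T$ factorization of the Gram matrix has pivots $1-g_j$ and multipliers $c_j/(1-g_{j-1})$. It shows that $G_{2,m}/G_{1,m}$, the first diagonal entry of the inverse, equals $\sum_{j=0}^{m-1}\pi_j$. Hence
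\[
F=\Big(\sum_{j=0}^{m-1}\pi_j\Big)\prod_{j=1}^{m-1}\Big(1+\frac{\pi_{j-1}}{\pi_j}\Big).
\]
So $\log F$ is strictly convex in $(\log\pi_1,\dots,\log\pi_{m-1})\in\mathbb R^{m-1}$. With the convention $g_m=1$, its partial derivatives are
\[
\frac{\pi_j}{\sum_i\pi_i}-(g_{j+1}-g_j).
\]
At $c_j=c_*$ we have $g_j=c_*s_j/s_{j+1}$ for $0\le j\le m$. Then $\pi_j$ and $g_{j+1}-g_j$ are both proportional to $1/(s_{j+1}s_{j+2})$, and the differences $g_{j+1}-g_j$ sum to one. Thus the gradient vanishes. A strictly convex function on $\mathbb R^{m-1}$ with a critical point has a unique minimizer and compact sublevel sets.
\end{proof}

\subsection{Runs that attain the bounds}

\begin{proposition}\label{prop:lower}
Let $n=m+1$ and $H_\eps\to H$. Put $h=h_1$ for even $m$ and $h=\EE(h_1,h_2)$ for odd $m$. Then $\rho_m(I-\eps H_\eps)\ge1-\eps\kappa_mh-o(\eps)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the first-order term of $\Psi$.} Suppose that, as $\eps\to0$, the vectors $\hat u_j$ in \eqref{eq:factor} tend to $u$, the $e_j$ tend to a regular cycle in $u^\perp$, and $(\ell_m,\ell_{m+1})\to(\ell,\ell')$. Then $c_*\ell\ell'=R=u^THu$. The logarithm of the fraction in \eqref{eq:factor} is $\eps U+o(\eps)$, where
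\[
U=R+\frac{R^2}{\ell^2}+\frac{R^2}{\ell'^2}+\sum_{j=1}^pe_j^THe_j=\tr(BH)+c_*^2(\ell-\ell')^2,
\qquad B=(1+2c_*)uu^T+\sum_{j=1}^pe_je_j^T .
\]
By Lemma~\ref{lem:napier}, the eigenvalues $\zeta_1\ge\dots\ge\zeta_{m+1}$ of $B$ are fixed numbers. Set $\zeta_{m+2}=0$, and let $P_i$ project onto the first $i$ eigenvectors of $B$. Since $\tr(P_iH)\ge h_1+\dots+h_i$,
\[
\tr(BH)=\sum_i(\zeta_i-\zeta_{i+1})\tr(P_iH)\ge\sum_i\zeta_ih_i=:U_* .
\]
Equality is attained by rotating $u$ and the cycle so that the eigenvectors of $B$ match those of $H$.

For even $m$ we have $\zeta_1>\zeta_2$ and $P_1=uu^T$. For odd $m$ we have $\zeta_2>\zeta_3$, and $P_2$ projects onto $\spn\{u,\sum e_j\}$. So $U\le U_*$ forces $\ell=\ell'$ and
\begin{equation}\label{eq:rigid}
\begin{cases}
R=h_1&\text{if $m$ is even},\\
\text{$H$ compressed to $\spn\{u,\sum e_j\}$ has eigenvalues $h_1,h_2$}&\text{if $m$ is odd}.
\end{cases}
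\end{equation}

\emph{Step 2: the initial window.} Choose a unit vector $\bar u$ and a regular cycle $(\bar e_j)$ in $\bar u^\perp$ with $\tr(BH)=U_*$. Let $\bar\ell=(\bar u^TH\bar u/c_*)^{1/2}$. Let $u^*=\bar u+O(\eps)$ be the point of least norm in $M(\bar u+\bar u^\perp)$, and let $\tilde u$ be its orthogonal projection onto the hyperplane $\bar u+\bar u^\perp$. Start from
\[
u_j=\tilde u+\sqrt\eps\,\bar\ell\,(\bar e_{j+1}+\dots+\bar e_{m+1}),\qquad 0\le j\le m .
\]
The affine hull of these points is $\bar u+\bar u^\perp$, so $u_{m+1}=u^*$. We claim that for each fixed $j\ge1$,
\begin{equation}\label{eq:init}
d_j/\sqrt\eps=(\bar\ell+o(1))\,\bar e_j+O(\sqrt\eps)\,\bar u+O(\eps),
\end{equation}
where the first two error terms are scalars.

This holds for $j\le m+1$ by construction. Suppose it holds up to some $k\ge m+1$. Relations \eqref{eq:dd} and \eqref{eq:next} form a linear system for $d_{k+1}/\sqrt\eps$. Its limit is nonsingular and has the solution $\bar\ell\bar e_{k+1}$. By \eqref{eq:next}, the component of $d_{k+1}/\sqrt\eps$ along $\bar u$ is $O(\sqrt\eps)$. By \eqref{eq:dd}, its component in $\bar u^\perp$ is then orthogonal to $\bar e_{k-m+1},\dots,\bar e_{k-1}$ up to $O(\eps)$, and hence parallel to $\bar e_{k+1}$ up to $O(\eps)$. This proves \eqref{eq:init}.

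In particular $u_{2m+1}\ne0$, so the run does not terminate. Also $c_j=c_*+O(\eps)$ for fixed $j$. At $k=m+1$, therefore, $F$ is within $O(\eps^2)$ of its minimum $F_*$, and
\begin{equation}\label{eq:level}
\log(\Psi\det M)=\log F_*+\eps U_*+o(\eps).
\end{equation}

\emph{Step 3: confinement for all time.} By Proposition~\ref{prop:inv}, \eqref{eq:level} holds at every $k\ge m+1$ with the same error term. In \eqref{eq:factor} we have $F\ge F_*$ and $\|e_j\|\ge1$, and the factors in the denominator are at most one. Hence $F\to F_*$ and $\eta_k=O(\eps)$, uniformly in $k\ge2m+2$.

It follows that $\ell_k$ is bounded away from zero and that $c_k\to c_*$ uniformly. For $m\ge2$ the latter comes from Proposition~\ref{prop:factor}, and for $m=1$ from $c_k^2=1-\eta_{k+1}$. Now \eqref{eq:scaled} gives $\ell_{k+1}\le C(1+\eps\ell_{k+1}^2)^{1/2}$, so $\ell_{k+1}$ is bounded above. The run is thus $L$-slow at every $k\ge3p$, with $L$ independent of $\eps$.

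Take any sequences $\eps\to0$ and $k_\eps\ge3p$. By Proposition~\ref{prop:local}, the assumptions of Step~1 hold along a subsequence. Since $F\ge F_*$, \eqref{eq:level} gives $U\le U_*$. Therefore $\ell_{k+1}-\ell_k\to0$ uniformly in $k\ge4p$, and every limit satisfies \eqref{eq:rigid}.

\emph{Step 4: the rate.} If $m$ is even, then $R_k\to h_1$ and $\ell_k^2\to2h_1\cos\theta$ uniformly in $k\ge4p$. By \eqref{eq:scaled}, $\|u_k\|/\|u_{k-1}\|=1-\eps\kappa_mh_1+o(\eps)$ uniformly in $k>4p$.

If $m$ is odd, apply Theorem~\ref{thm:flow} at arbitrary indices $k_\eps\ge4p$. In every limit we have $\xi_j=c_*^{-1/2}$, $\Lambda=2\cos\theta$ and $\omega=0$. The space $W$ is the plane in \eqref{eq:rigid}, and $\tau=\sigma t$. By the case $N=2$ of Proposition~\ref{prop:geo}, the integral in \eqref{eq:cost} is at most $\kappa_m(ht+C\sqrt p)$. Given $\delta>0$, choose $t>\kappa_mC\sqrt p/\delta$. By the compactness argument used for \eqref{eq:long}, for small $\eps$ the quantity $\log\|u_k\|$ falls by at most $\eps(\kappa_mh+2\delta)$ per step on average, over every block of $\lfloor t/\sqrt\eps\rfloor$ steps after index $4p$. The claim follows.
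\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:wide}]
A run that starts in an invariant subspace of $M_\eps$ stays there. Apply Proposition~\ref{prop:lower}, in an orthonormal eigenbasis, on the subspace belonging to the $m+1$ largest eigenvalues of $M_\eps$. This gives the lower bounds on $\rho_m$ in both theorems. Proposition~\ref{prop:univ} gives $\rho_m\le1-\eps\kappa_mh_1+o(\eps)$ in both settings. Proposition~\ref{prop:upper} gives the remaining upper bound in Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}\label{sec:ex}

We measure acceleration by the \emph{gain} $\lim(1-\rho_m(M_\eps))/(1-\rho(M_\eps))$. It is the factor by which the worst-case number of iterations per digit is reduced. The numbers below are evaluations of \eqref{eq:const}.

\begin{example}
In the setting of Theorem~\ref{thm:main}, the gains are as follows.
\[
\begin{array}{c|cccccc}
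h_2/h_1&m=1&m=2&m=3&m=4&m=5&m=6\\\hline
1&1.50&1.71&1.81&1.87&1.90&1.92\\
4&3.37&1.71&4.06&1.87&4.27&1.92\\
100&41.2&1.71&49.7&1.87&52.3&1.92
\end{array}
\]
As $h_2/h_1\to\infty$ we have $\EE\sim2h_2/\log(16h_2/h_1)$. So adding one vector to an odd window can increase the worst-case iteration count by an arbitrarily large factor.
\end{example}

\begin{example}
Weighted Jacobi with weight $1/2$ for the one-dimensional Poisson problem has $\lambda_i=\cos^2(i\pi/(2n+2))$. Theorem~\ref{thm:wide} applies as $n\to\infty$, with $\eps=(\pi/(2n+2))^2$ and $h_i=i^2$. The gain is exactly $\kappa_m<2$ for even $m$, and at most $2.25\,\kappa_m<4.5$ for odd $m$. The Chebyshev bound gives restarted GMRES($m$) a gain of at least $2m$ per matrix-vector product. So for each $m\ge2$ and large $n$, restarted GMRES($m$) has a worst-case factor smaller than $\rho_m(M)$. This bears on the comparison of the two methods raised in \cite{DHK}.
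\end{example}

\begin{example}
For $m=1$ we have $\xi_j\to1$ in \eqref{eq:ell}. The angle between $r_{k-1}$ and $r_k$ is $\phi_k\approx\sqrt\eps\,\ell_k$. By \eqref{eq:scaled} and \eqref{eq:ell}, a slow run satisfies
\[
1-\frac{\|r_k\|}{\|r_{k-1}\|}=\tfrac32\phi_k^2\pm2\sqrt\eps\,\omega\,\phi_k+o(\eps)
\]
on the time scale of Theorem~\ref{thm:flow}, with a sign that alternates with $k$. The pairs of angle and reduction ratio thus jump between two arcs, and move along them as $R$ oscillates along the geodesic. Alternation between two curves is what was observed numerically in \cite{DHK}, although the matrix used there is not close to the identity.
\end{example}

\section{Conclusion}\label{sec:con}

For symmetric positive definite systems with a small mixing parameter, we have found the worst-case convergence factor of AA($m$) over all initial windows to leading order, for every window size and every dimension. An even window allows the residual to stay near the slowest eigenvector. An odd window forces it along a geodesic, and the least favourable geodesic lies in the plane of the two slowest eigenvectors.

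Two questions remain open. We have not shown that a start from a single initial guess can attain the worst case, and its factor may be smaller. We also do not know the exact gain for odd $m$ in the setting of Theorem~\ref{thm:wide}, where eigenvalues far from one may disturb the geodesic motion.

\appendix
\section{Averages along geodesics}\label{app}

Here we prove Proposition~\ref{prop:geo}. Steps 1 and 2 are a version of Jacobi's integration of the geodesic flow \cite{Jac,Kno}, written with three polynomials as in \cite{Mum}. Step~3 uses Martin functions of slit domains, a standard tool in finite-gap spectral theory \cite{EY}. The notation is local to this appendix.

For $N=2$ we have $u=(\cos\vartheta,\sin\vartheta)$ in an eigenbasis, and $d\tau=R^{-1/2}|d\vartheta|$. By \eqref{eq:const} the integral over each period vanishes, which gives both bounds.

Let $N\ge3$. Solutions depend continuously on $H$ and on the initial data, so it suffices to prove the bound, with a uniform constant, for a dense set of these. In particular we assume $h_1<\dots<h_N$.

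\emph{Step 1: first integrals.} Let a dot denote $d/d\tau$, and put $v=\dot u/R$. Then \eqref{eq:geo} reads
\[
\dot u=Rv,\qquad \dot v=-Hu/R,\qquad u^Tv=0,\qquad R\|v\|^2=1 .
\]
With $\chi(z)=\det(H-z)$ and $Q=(H-z)^{-1}$, define the polynomials
\[
X(z)=\chi\,u^THQu,\qquad Y(z)=\chi\,u^TQv,\qquad Z(z)=\chi\,v^TQv .
\]
Since $HQ=I+zQ$, they satisfy
\[
\dot X=2zRY,\qquad \dot Y=RZ-X/R,\qquad \dot Z=-2zY/R .
\]
Hence $\Delta=XZ-zY^2$ does not depend on $\tau$. We have $\deg Y\le N-2$, so $\Delta$ is monic of degree $2N-2$. Direct evaluation shows that it vanishes at every $h_i$. The roots $\gamma_j$ of $X$ interlace the $h_i$, and
\begin{equation}\label{eq:R}
X=R\prod_{j=1}^{N-1}(\gamma_j-z),\qquad R=\frac{\det H}{\prod_j\gamma_j},
\end{equation}
where the second identity follows by setting $z=0$.

Choose $u(0)$ with no zero coordinate in the eigenbasis, so that $h_j<\gamma_j<h_{j+1}$ at $\tau=0$. Evaluation at the $h_i$ shows that $v\mapsto Y$ is then injective on $u^\perp$. So the $N-1$ values $Y(\gamma_j)$ are linear coordinates for $v$. The polynomial $\Delta/\chi$ has degree $N-2$ and takes the values $-\gamma_jY(\gamma_j)^2/\chi(\gamma_j)$ at the $\gamma_j$. By Lagrange interpolation, its value at each $h_i$ is a nontrivial linear combination of the $Y(\gamma_j)^2$. For a dense set of directions $v(0)$ we therefore have $\Delta(\gamma_j)<0$ for all $j$, and every $h_i$ is a simple zero of $\Delta$. We assume this.

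Let $I_j=(\alpha_j,\beta_j)\subset(h_j,h_{j+1})$ be the component of $\{\Delta<0\}$ that contains $\gamma_j(0)$. The $2N-2$ endpoints are distinct, because $\Delta$ changes sign at each $h_i$. So they are all the zeros of $\Delta$. It follows that $\alpha_1=h_1$, that $\beta_{N-1}=h_N$, and that
\[
\{\beta_l,\alpha_{l+1}\}=\{h_{l+1},\mu_l\}\quad\text{with }0<\mu_l<h_{l+2}\qquad(1\le l\le N-2).
\]
Either $\beta_1=h_2$ or $\beta_1=\mu_1$. In both cases,
\begin{equation}\label{eq:P}
\frac{(\det H)^2}{\Delta(0)}=h_1h_2\prod_{l=1}^{N-2}\frac{h_{l+2}}{\mu_l}\ge\frac{h_1h_2^2}{\beta_1}.
\end{equation}

\emph{Step 2: the mean of $R$.} At all times $\Delta(\gamma_j)\le0$, so $\gamma_j$ stays in $\overline{I_j}$ and is a simple root of $X$. With $y_j=\gamma_jY(\gamma_j)$, the point $(\gamma_j,y_j)$ moves on the smooth oval $y^2=-z\Delta(z)$ over $\overline{I_j}$. Differentiating $X(\gamma_j)=0$ gives
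\[
\dot\gamma_j=\frac{2y_j}{\prod_{i\ne j}(\gamma_i-\gamma_j)} .
\]
The function $y_j$ cannot vanish on an interval of time. If it did, then $X$, $Y$ and $Z$ would all vanish at $\gamma_j$, and $\Delta$ would have a double zero.

There is a nonzero polynomial $g$ of degree at most $N-1$ that satisfies the $N-1$ linear conditions
\begin{equation}\label{eq:gap}
\int_{I_j}\frac{g(z)\,dz}{z\sqrt{-z\Delta(z)}}=0 .
\end{equation}
It has a zero $z_j$ in each $I_j$, so we may take $g=\prod_j(1-z/z_j)$. By \eqref{eq:gap}, the smooth form $g\,dz/(2zy)$ has a single-valued primitive $F_j$ on the $j$th oval. We normalize it to vanish at $z=\alpha_j$. Then
\[
\frac d{d\tau}\sum_jF_j(\gamma_j,y_j)=\sum_j\frac{g(\gamma_j)}{\gamma_j\prod_{i\ne j}(\gamma_i-\gamma_j)}=\frac1{\prod_j\gamma_j}-\frac1{\prod_jz_j}.
\]
The first equality holds when no $y_j$ vanishes, and hence always by continuity. The second is the residue theorem for $g(z)/\big(z\prod_i(\gamma_i-z)\big)$. By \eqref{eq:R},
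\begin{equation}\label{eq:mean}
\int_0^{\tau_*}(R-\bar R)\,d\tau=\det H\,\Big[\sum_jF_j\Big]_0^{\tau_*},\qquad \bar R=\frac{\det H}{\prod_jz_j}.
\end{equation}

\emph{Step 3: comparison.} Let $\mathcal S=[0,\infty)\setminus\bigcup_jI_j$. Let $f(z)=g(z)(\Delta(0)/\Delta(z))^{1/2}$, analytic off $\bigcup_j\overline{I_j}$, with $f(0)=1$. Then
\[
\Gamma:=f(\infty)=\frac{\sqrt{\Delta(0)}}{\prod_jz_j}.
\]
The differential $\frac12f(z)(-z)^{-3/2}dz$ is analytic on $\mathbb C\setminus\mathcal S$, since both factors change sign across each $I_j$. It is purely imaginary along $\mathcal S$, and by \eqref{eq:gap} its integral over each $I_j$ vanishes. So the real part $\Phi$ of its integral from $\alpha_1$ is a single-valued harmonic function on $\mathbb C\setminus\mathcal S$ that vanishes on $\mathcal S\setminus\{0\}$. Termwise integration gives
\[
\Phi=\operatorname{Re}(-z)^{-1/2}+O(|z|^{1/2})\quad(z\to0),\qquad
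\Phi=\Gamma\operatorname{Re}(-z)^{-1/2}+O(|z|^{-3/2})\quad(z\to\infty).
\]
By the maximum principle, $\Phi\ge0$.

This construction applies to any finite system of gaps with disjoint closures in $(0,\infty)$. Suppose that $\tilde\Phi$ and $\tilde\Gamma$ belong to a system whose gaps are contained in those of $\Phi$. Then $\Phi-\tilde\Phi$ is harmonic on the smaller domain, is nonnegative on its boundary, and tends to zero at $0$ and $\infty$. Hence $\Phi\ge\tilde\Phi$, and letting $z\to-\infty$ gives $\Gamma\ge\tilde\Gamma$. We use this comparison twice.

First, all $I_j$ lie in the single gap $(h_-,h_+)$. So $\Phi$ is bounded on the $I_j$ by a constant that depends only on $h_\pm$. Since $|F_j|=\Phi(\gamma_j)/\sqrt{\Delta(0)}$ and $\Delta(0)\ge h_-^{2N-2}$, the integral in \eqref{eq:mean} is bounded in modulus by a constant $C(N,h_-,h_+)$.

Second, compare with the single gap $I_1=(h_1,\beta_1)$. For this gap, \eqref{eq:gap} says that $1/z_1$ is the mean of $1/z$ with respect to the measure
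\[
\frac{dz}{\sqrt{z(z-h_1)(\beta_1-z)}} .
\]
This measure is invariant under $z\mapsto h_1\beta_1/z$. The substitution $z=h_1\cos^2\vartheta+\beta_1\sin^2\vartheta$ shows that the mean of $z$ is $\EE(h_1,\beta_1)$. Hence $\tilde\Gamma=\EE(h_1,\beta_1)/\sqrt{h_1\beta_1}$. With \eqref{eq:P} and $\beta_1\le h_2$, we conclude that
\[
\bar R=\Gamma\,\frac{\det H}{\sqrt{\Delta(0)}}\ge\frac{h_2}{\beta_1}\,\EE(h_1,\beta_1)=\EE\Big(\frac{h_1h_2}{\beta_1},h_2\Big)\ge\EE(h_1,h_2).
\]
Together with \eqref{eq:mean}, this proves Proposition~\ref{prop:geo}. \qed

\end{document}
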